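# Exact controllability of a moving cantilever beam with a tip-mass under a sharp regularity condition on the coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-uniform Euler-Bernoulli beam carries a tip-mass at one end and is driven by translating the cantilever joint at its other end. For $C^4$ coefficients, Chatterjee, Batra and Natarajan proved that it can be steered between the states of a dense subspace of its state-space. We prove that it can be steered between any two states in any positive time. The density $\rho$ and the rigidity $EI$ are assumed to be bounded above and away from zero, and to satisfy $\sigma(h)=o(h\log(1/h))$. Here $\sigma(h)$ is the $L^1$ norm of the second difference of $\log(\rho/EI)$ plus the squared $L^2$ norm of the first difference of $\log EI$, both with step $h$. Two examples show that $o$ cannot be replaced by $O$. The stronger condition $\sigma(h)=O(h)$ holds for all coefficients of bounded variation. Under it, the input can be taken in $H^{3/2}(0,T)$ with cost at most $Ce^{C/T}$ for $T\le1$, and both the exponent $3/2$ and the order $1/T$ are optimal. If $\rho/EI$ is constant, then Hölder continuity of order $1/2$ guarantees exact controllability, and no smaller order does. Approximate controllability holds for all measurable coefficients bounded above and away from zero.

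*Key words:* coupled PDE-ODE model, exact controllability, motion planning, non-uniform beam, rough coefficients.

## 1 Introduction

The subject of this paper is the beam model

$$\rho(x)w_{tt}(x,t)+(EIw_{xx})_{xx}(x,t)=0,\tag{1.1}$$
$$mw_{tt}(0,t)+(EIw_{xx})_x(0,t)=0,\tag{1.2}$$
$$Jw_{xtt}(0,t)-(EIw_{xx})(0,t)=0,\tag{1.3}$$
$$w(L,t)=f(t),\qquad w_x(L,t)=0,\tag{1.4}$$

for the transverse displacement $w$ of a beam occupying $[0,L]$. A body with mass $m>0$ and moment of inertia $J>0$ sits at $x=0$. The only input is the position $f$ of the joint at $x=L$. Throughout, the density $\rho$ and the flexural rigidity $EI$ are measurable and, for some $c_0\in(0,1]$,

$$c_0\le\rho(x)\le c_0^{-1},\qquad c_0\le EI(x)\le c_0^{-1}.\tag{1.5}$$

Chatterjee, Batra and Natarajan [4] studied this model on a natural state-space $Z$, assuming $\rho,EI\in C^4[0,L]$. Their main result [4, Theorem 4.3] uses flatness to connect any two states of a subspace $\Phi\subset Z$, parametrized by Gevrey functions, by a weak solution with a continuous input. They show that $\Phi$ is dense and deduce approximate controllability. We keep their state-space and their notion of solution, and we replace $\Phi$ by all of $Z$. We also determine how far the smoothness of the coefficients can be lowered on the following scale.

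Put $p=\log(\rho/EI)$ and $q=\log EI$, extend both by zero to $\mathbb R$, and let

$$\sigma(h)=\int_{\mathbb R}|p(x+h)-2p(x)+p(x-h)|\,dx+\int_{\mathbb R}|q(x+h)-q(x)|^2dx .$$

We use two hypotheses on the behaviour of $\sigma$ as $h\to0^+$:

$$\textbf{(H1)}\quad\sigma(h)=o\big(h\log(1/h)\big),\qquad\qquad\textbf{(H2)}\quad\sigma(h)=O(h).$$

The second implies the first, and it holds for the coefficients in [4]. We prove the following.

* Under (1.5) alone, the beam is approximately controllable in every time (Theorem 4.2).
* Under (H1), it is exactly controllable on $Z$ in every time, with inputs lying in $H^r(0,T)$ for all $r<3/2$. Inputs in $H^r(0,T)$ with $r>3/2$ do not suffice (Theorem 5.1).
* Under (H2), the model is well-posed and exactly controllable with $H^{3/2}$ inputs, and the logarithm of the control cost is of order $1/T$ as $T\to0$ (Theorem 5.2).
* If $o$ is replaced by $O$ in (H1), exact controllability can fail for every $T$. Either term of $\sigma$ can cause the failure by itself (Theorem 6.2).

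For the related SCOLE model, in which the inputs act on the tip-mass, exact controllability is known with smoother state-spaces or singular inputs, see [10], [14], [17]. The closest results we know for one-dimensional fourth-order equations with variable coefficients and one boundary input are those of Ben Amara and Bouzidi [2] and Ammari and Bouzidi [1]. The first treats a hinged beam with $H^3$ density and rigidity, and the second a biharmonic Schrödinger equation with $H^2$ density and rigidity. Both rely on asymptotic expansions of the eigenfunctions, which are not available under (H1). A multiplier approach to wave and plate equations with rough coefficients and interfaces is developed in [6].

The role of regularity is well understood for the string equation. Observability holds for coefficients of bounded variation [9] and can fail for Hölder coefficients of any order below one [3]. Fanelli and Zuazua [7] proved it under a Zygmund condition, and with a loss of derivatives under log-Lipschitz and log-Zygmund conditions. For the beam we need a condition of this strength only on the ratio $\rho/EI$. The remaining coefficient needs just half a derivative. To our knowledge this threshold is new. It concerns a common design, since $\rho/EI$ is constant when only the width of a beam varies, as in the experiment of [4].

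Several ideas in the proofs are borrowed. The sign property in Section 3 is that of Leighton and Nehari [13], used for control problems in [1], [2]. Smoothing the coefficients at the scale of the wavelength goes back to [5], and the correction of the energy is in the manner of Tarama [18], see also [7]. The principle that a square integrable coupling between modes with different growth rates is harmless is due to Hartman and Wintner [11]. Our inputs come from the moment method [8], [19], and our counterexamples follow the concentration scheme of Castro and Zuazua [3]. The main new steps are the estimate in Proposition 3.1 and the construction with $\rho=EI$ in Proposition 6.1.

Section 2 rewrites weak solutions in modal coordinates, and Section 3 estimates the modal data. Section 4 constructs inputs that act on one mode at a time. Section 5 sums them to obtain exact controllability. Section 6 gives the counterexamples.

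**Notations.** We write $\langle\tau\rangle=1+|\tau|$ and $\hat g(\tau)=\int e^{-i\tau t}g(t)\,dt$. The space $H^r(0,T)$ has the norm obtained by restriction from $H^r(\mathbb R)$. Primes are space derivatives and dots are time derivatives. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. Unless indicated otherwise, they depend only on the beam.

## 2 Well-posedness

Let $\mathcal H=L^2(0,L)\times\mathbb C\times\mathbb C$, where $[y\ \alpha\ \beta]$ has squared norm $\int_0^L\rho|y|^2dx+m|\alpha|^2+J|\beta|^2$. For $u,\varphi\in H^2(0,L)$ put

$$\iota u=[u\ \ u(0)\ \ u'(0)]\in\mathcal H,\qquad a(u,\varphi)=\int_0^LEI\,u''\overline{\varphi''}\,dx .$$

Let $\mathcal V=\{u\in H^2(0,L):u(L)=u'(L)=0\}$, with inner product $a$. The state-space of [4] is

$$Z=\{[u\ \ v]\in H^2(0,L)\times\mathcal H:\ u'(L)=0\},\qquad\|[u\ \ v]\|_Z^2=a(u,u)+\|u\|_{L^2}^2+\|v\|_{\mathcal H}^2 .$$

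In this notation, [4, Definition 2.2] reads as follows.

**Definition 2.1.** A function $z=[w\ \ v]\in C([0,T];Z)$ is a *weak solution* of (1.1)-(1.4) for the initial state $z_0$ and the input $f\in C[0,T]$ if $z(0)=z_0$, $w(L,\cdot)=f$, $\iota w\in C^1([0,T];\mathcal H)$ with derivative $v$, and

$$\langle v(t)-v(0),\iota\varphi\rangle_{\mathcal H}=-\int_0^ta(w(\tau),\varphi)\,d\tau\qquad\forall\,\varphi\in\mathcal V,\ t\in[0,T].\tag{2.1}$$

In particular $f$ must be *compatible* with $z_0$, meaning that $f(0)$ is the initial displacement at $x=L$. We say that $f$ *transfers* $z_0$ to $z(T)$.

The map $\iota:\mathcal V\to\mathcal H$ is compact and injective. Its range is dense, because $u(0)$ and $u'(0)$ can be altered at will by a change of $u$ that is small in $L^2$. By the spectral theorem there are $0<\omega_1\le\omega_2\le\cdots$ and real $\phi_n\in\mathcal V$ such that

$$a(\phi_n,\varphi)=\omega_n^2\langle\iota\phi_n,\iota\varphi\rangle_{\mathcal H}\qquad\forall\,\varphi\in\mathcal V,$$

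and such that $\{\iota\phi_n\}$ and $\{\phi_n/\omega_n\}$ are orthonormal bases of $\mathcal H$ and $\mathcal V$. It follows that $EI\phi_n''\in H^2(0,L)$ and

$$(EI\phi_n'')''=\omega_n^2\rho\phi_n,\qquad(EI\phi_n'')'(0)=m\omega_n^2\phi_n(0).\tag{2.2}$$

The quotient $a(u,u)/\|\iota u\|_{\mathcal H}^2$ is at most $Cn^4$ on the span of $n$ disjoint bumps of width $L/n$. By Poincaré's inequality it is at least $cn^4$ under the $2n$ constraints $u(jL/n)=u'(jL/n)=0$, $0\le j<n$. The min-max principle therefore gives

$$cn^2\le\omega_n\le Cn^2.\tag{2.3}$$

Let $\beta_n=\langle\iota1,\iota\phi_n\rangle_{\mathcal H}$. Integrating (2.2) gives $\beta_n=\omega_n^{-2}(EI\phi_n'')'(L)$. Define

$$\omega_0=0,\quad b_0=1,\qquad\omega_{-n}=-\omega_n,\quad b_{\pm n}=-\omega_n\beta_n\quad(n\ge1).$$

Since $(\beta_n)\in\ell^2$, we have

$$\sum_{j\ne0}b_j^2/\omega_j^2<\infty.\tag{2.4}$$

Expand a state $z=[u\ \ v]$ as $u=u(L)+\sum u_n\phi_n$ and $v=\sum v_n\iota\phi_n$. Its *modal coordinates* are

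$$\zeta_0=u(L),\qquad\zeta_{\pm n}=\omega_nu_n\mp iv_n\quad(n\ge1).$$

The map $z\mapsto(\zeta_j)$ is an isomorphism from $Z$ onto $\ell^2(\mathbb Z)$.

**Proposition 2.2.** *A function $z\in C([0,T];Z)$ is a weak solution, with input $f=\zeta_0$, if and only if*

$$\zeta_j(t)=\zeta_j(0)+i\omega_j\int_0^t\zeta_j(\tau)\,d\tau+b_j\big(f(t)-f(0)\big)\qquad\forall\,j\in\mathbb Z,\ t\in[0,T].\tag{2.5}$$

*The weak solutions form a closed subspace of $C([0,T];Z)$, and each is determined by $z_0$ and $f$. For absolutely continuous $f$, (2.5) is equivalent to*

$$\zeta_j(t)=e^{i\omega_jt}\Big(\zeta_j(0)+b_j\int_0^te^{-i\omega_j\tau}\dot f(\tau)\,d\tau\Big).\tag{2.6}$$

**Proof.** The $n$-th coefficient of $\iota w$ is $u_n+\beta_nf$. So $\iota w$ is $C^1$ with derivative $v$ exactly when $[u_n+\beta_nf]_0^t=\int_0^tv_n$ for all $n$ and $t$. The span of the $\phi_n$ is dense in $\mathcal V$, so (2.1) is equivalent to $[v_n]_0^t=-\omega_n^2\int_0^tu_n$ for all $n$ and $t$. Multiplying these identities by $\omega_n$ and $\mp i$ and adding gives (2.5) for $j=\pm n$, and this step is reversible. For $j=0$, (2.5) is trivial. The other assertions follow by passing to limits in, and by solving, the scalar equations (2.5). ∎

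## 3 Spectral estimates

We need lower bounds for the gaps $\omega_{n+1}-\omega_n$ and two-sided bounds for $|b_n|$. Let $k\ge k_1:=\sqrt{\omega_1}$. To a function $u$ associate the column vector

$$Y=\big(u,\ k^{-1}u',\ k^{-2}EIu'',\ k^{-3}(EIu'')'\big)^{\top}.\tag{3.1}$$

The equation $(EIu'')''=k^4\rho u$ becomes $Y'=kAY$, where

$$A=\begin{pmatrix}0&1&0&0\\0&0&1/EI&0\\0&0&0&1\\\rho&0&0&0\end{pmatrix}.$$

Let $P$ be this matrix with $\rho=EI=1$, and put

$$\Lambda(k)=1+k\sup_{0<h\le1/k}\sigma(h).$$

General solutions grow at an exponential rate of order $k$. The next result shows that the boundary conditions reduce the total growth to $e^{C\Lambda(k)}$. It assumes only (1.5).

**Proposition 3.1.** *Let $k\ge k_1$, and let $Y:[0,L]\to\mathbb R^4$ be absolutely continuous with $Y'=kAY+F$ and $Y_1(L)=Y_2(L)=0$. Put $\mathcal N=\|F\|_{L^1}+|mkY_1(0)-Y_4(0)|$. Then*

$$|Y(L)|\le C\big(|Y_4(L)|+\mathcal N\big),\tag{3.2}$$
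$$\max_{[0,L]}|Y|\le e^{C\Lambda(k)}\Big(\min_{[0,L]}|Y|+\mathcal N\Big).\tag{3.3}$$

**Proof.** *Step 1: two adjoint solutions with fixed signs.* Let the row vectors $\ell^\pm$ solve $\ell'=-k\ell A$ with

$$\ell^+(L)=(1,0,0,0),\qquad\ell^-(0)=(mk,0,0,-1).$$

Write $\|\ell\|=\sum_j|\ell_j|$. Entrywise we have $c_0P\le A\le c_0^{-1}P$. Solving backwards from $L$ by Picard iteration shows that $\ell^+$ has nonnegative entries, and hence $\|\ell^+\|'\le-c_0k\|\ell^+\|$.

Let $S=\operatorname{diag}(1,-1,1,-1)$. Since $AS=-SA$, the vector $\ell^-S$ solves $\ell'=k\ell A$, and it is nonnegative at $x=0$. So $\ell^-S$ is nonnegative on $[0,L]$ and $\|\ell^-\|'\ge c_0k\|\ell^-\|$.

Put $\varepsilon_\pm=|\ell^\pm Y|/\|\ell^\pm\|$. From $(\ell^\pm Y)'=\ell^\pm F$ and $\ell^+(L)Y(L)=0$ we obtain

$$\varepsilon_+(x)\le\int_x^Le^{-c_0k(y-x)}|F(y)|\,dy,$$
$$\varepsilon_-(x)\le e^{-c_0kx}|mkY_1(0)-Y_4(0)|+\int_0^xe^{-c_0k(x-y)}|F(y)|\,dy.$$

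Thus $\varepsilon_\pm\le\mathcal N$ and $k\int_0^L\varepsilon_\pm\le C\mathcal N$, and so

$$k\int_0^L\varepsilon_\pm^2\,dx\le C\mathcal N^2.\tag{3.4}$$

The transition matrix of $\ell'=k\ell A$ across $[L-Lk_1/k,\,L]$ lies entrywise between $\exp(c_0Lk_1P)$ and $\exp(c_0^{-1}Lk_1P)$. These matrices have positive entries and do not depend on $k$. Hence $|\ell_3^-(L)|\ge c\|\ell^-(L)\|$. Together with $\varepsilon_-(L)\le\mathcal N$ and $Y_1(L)=Y_2(L)=0$, this proves (3.2).

*Step 2: smoothing and change of variables.* Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\int\chi=1$, and put $\chi_k(x)=k\chi(kx)$. Define

$$p_*=p*\chi_k,\quad q_*=q*\chi_k,\quad\tilde p=p-p_*,\quad\tilde q=q-q_*,\quad\gamma=e^{p_*/4}.$$

These functions and $1/\gamma$ are bounded uniformly in $k$. Set

$$\eta=k\big(|\tilde p|+\tilde q^2\big)+k^{-1}\big(|p_*''|+|p_*'|^2+|q_*'|^2\big).$$

We claim that

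$$\int_0^L\eta\,dx\le C\Lambda(k).\tag{3.5}$$

Let $\Delta_h^2p$ be the second difference appearing in $\sigma$. As $\chi$ is even,

$$\tilde p=-\tfrac12\int\chi_k(h)\,\Delta_h^2p\,dh,\qquad p_*''=\tfrac12\int\chi_k''(h)\,\Delta_h^2p\,dh .$$

This bounds the terms with $\tilde p$ and $p_*''$. For $p_*'$ use $\int_{\mathbb R}|p_*'|^2=-\int_{\mathbb R}p_*p_*''$. Finally, $-\tilde q$ and $q_*'$ are the integrals of $q(\cdot-h)-q$ against $\chi_k(h)$ and $\chi_k'(h)$, so Minkowski's inequality bounds the other two terms. This proves (3.5).

Write $Y=DV$, where $D=\operatorname{diag}(e^{d_1},\dots,e^{d_4})$ and

$$d_4=-d_1=\tfrac38p_*+\tfrac12q_*,\qquad d_3=-d_2=\tfrac18p_*+\tfrac12q_* .$$

Both $D$ and $D^{-1}$ are uniformly bounded. Using $\rho=e^{p+q}$ and $1/EI=e^{-q}$, we find

$$V'=(k\gamma P+B)V+D^{-1}F,\tag{3.6}$$
$$B=-\operatorname{diag}(d_1',\dots,d_4')+k\gamma\big[(e^{-\tilde q}-1)E_{23}+(e^{\tilde p+\tilde q}-1)E_{41}\big],$$

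where $E_{23},E_{41}$ are matrix units. Since $\tilde p^2\le C|\tilde p|$, we have $|B|^2\le Ck\eta$.

Let $n_\pm=\frac12(1,\pm1,1,\pm1)$. These are left and right eigenvectors of $P$ for the eigenvalues $\pm1$. Introduce the orthonormal coordinates

$$\xi_\pm=n_\pm V,\qquad X_1=\frac{V_1-V_3}{\sqrt2},\qquad X_2=\frac{V_2-V_4}{\sqrt2}.$$

In them $P$ acts as $(\xi_+,\xi_-,X_1,X_2)\mapsto(\xi_+,-\xi_-,X_2,-X_1)$. In particular

$$V^\top PV=\xi_+^2-\xi_-^2.\tag{3.7}$$

*Step 3: the non-oscillatory components.* The rows $\mu_\pm=\ell^\pm D$ solve $\mu'=-\mu(k\gamma P+B)$. Write $\mu_\pm=\alpha_\pm(n_\pm+r_\pm)$ with $r_\pm\perp n_\pm$. The sign patterns of Step 1 give $\alpha_\pm=\frac12\|\mu_\pm\|>0$, and therefore $|r_\pm|\le|n_\pm+r_\pm|\le2$. No smallness of $B$ is needed for this bound. Differentiating, we get

$$\alpha_\pm'/\alpha_\pm=\mp k\gamma+O(|B|),\qquad r_\pm'=k\gamma\,r_\pm(\pm I-P)+O(|B|).$$

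By (3.7) and $r_\pm\perp n_\pm$, we have $\mp r_\pm Pr_\pm^\top\ge0$. Hence

$$\pm\tfrac12\big(|r_\pm|^2\big)'\ge k\gamma|r_\pm|^2-C|B||r_\pm|\ge ck|r_\pm|^2-C\eta .$$

Integration yields $k\int_0^L|r_\pm|^2\le C\Lambda(k)$. Also $\xi_\pm=\ell^\pm Y/\alpha_\pm-r_\pm V$, so $|\xi_\pm|\le C\varepsilon_\pm+|r_\pm||V|$. With $|\xi|^2=\xi_+^2+\xi_-^2$ and (3.4), we conclude that there are $\eta_1,\eta_2\ge0$ with

$$k|\xi|^2\le\eta_1|V|^2+\eta_2,\qquad\int_0^L\eta_1\le C\Lambda(k),\qquad\int_0^L\eta_2\le C\mathcal N^2.\tag{3.8}$$

*Step 4: the oscillatory components.* Put $R=\eta|V|^2+k|\xi|^2+|F||V|$. The vector $W=(X_1,X_2,-X_1,-X_2)^\top/\sqrt2$ satisfies $|V-W|=|\xi|$. So

$$V^\top BV-W^\top BW=O(|B||\xi||V|)=O(R).$$

Since $d_2+d_4=-(d_1+d_3)=p_*/4$,

$$W^\top BW=\frac{p_*'}8\big(X_1^2-X_2^2\big)-\frac{k\gamma}2\big(e^{-\tilde q}+e^{\tilde p+\tilde q}-2\big)X_1X_2 .$$

Here $q_*'$ has dropped out, and $e^{-\tilde q}+e^{\tilde p+\tilde q}-2=O(|\tilde p|+\tilde q^2)$. These two cancellations are the reason why $q$ enters $\sigma$ quadratically. From (3.6) and (3.7) we now have

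$$\big(|V|^2\big)'=\tfrac14p_*'\big(X_1^2-X_2^2\big)+O(R),$$
$$(X_1X_2)'=-k\gamma\big(X_1^2-X_2^2\big)+O\big(|B||V|^2+|F||V|\big).$$

Define

$$\vartheta=\sin\frac{p_*'}{4k\gamma},\qquad\mathcal E=|V|^2+\vartheta X_1X_2 .$$

Then $\frac12|V|^2\le\mathcal E\le\frac32|V|^2$. Using $|\sin y|\le|y|$ and $|\sin y-y|\le y^2$, we see that each of $|\vartheta'|$, $|\vartheta||B|$ and $|k\gamma\vartheta-p_*'/4|$ is at most $C\eta$. Therefore $|\mathcal E'|\le CR$.

If $\mathcal N>0$, then $|F||V|\le|F|(|V|^2/\mathcal N+\mathcal N)$. If $\mathcal N=0$, then $F=0$. In both cases (3.5) and (3.8) give $\eta_3,\eta_4\ge0$ such that

$$|\mathcal E'|\le\eta_3\mathcal E+\eta_4,\qquad\int_0^L\eta_3\le C\Lambda(k),\qquad\int_0^L\eta_4\le C\mathcal N^2.$$

Apply Gronwall's inequality in both directions from a point where $|Y|$ is minimal. Since $\Lambda\ge1$, the multiplicative constants can be absorbed into the exponential, and (3.3) follows. ∎

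**Proposition 3.2.** *There is a $C>0$ such that, with $K_n=\exp\big(C\Lambda(\sqrt{\omega_n})\big)$,*

$$\frac n{K_n}\le|b_n|\le nK_n,\qquad\omega_{n+1}-\omega_n\ge\frac n{K_n}\qquad\forall\,n\ge1.\tag{3.9}$$

*In particular, the numbers $\omega_j$, $j\in\mathbb Z$, are distinct and no $b_j$ vanishes.*

**Proof.** Take $k=\sqrt{\omega_n}$, which is comparable to $n$ by (2.3). First let $Y$ be given by (3.1) with $u=\phi_n$. Then $\mathcal N=0$ by (2.2), and $|b_n|=k|Y_4(L)|$.

The normalization of $\phi_n$ gives $\int Y_3^2/EI=1$ and $\int\rho Y_1^2\le1$. The first of these implies $\max|Y|\ge c$. Apply the interpolation inequality

$$\|y'\|_{L^2}\le C\big(k\|y\|_{L^2}+k^{-1}\|y''\|_{L^2}\big),\qquad k\ge k_1,$$

to $y=\phi_n$ and to $y=EI\phi_n''$. It shows that $Y_2$ and $Y_4$ are also bounded in $L^2$, so $\min|Y|\le C$. Proposition 3.1 now gives

$$c\le\max|Y|\le Ce^{C\Lambda(k)}|Y_4(L)|,\qquad|Y_4(L)|\le\max|Y|\le Ce^{C\Lambda(k)}.$$

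These are the bounds for $b_n$.

Next choose real $s_1,s_2$ with $s_1^2+s_2^2=1$ such that $u=s_1\phi_n+s_2\phi_{n+1}$ satisfies $(EIu'')'(L)=0$. Form $Y$ with the same $k$, and let $\delta=\omega_{n+1}^2-\omega_n^2$. By (2.2),

$$F=\big(0,0,0,\ k^{-3}\delta s_2\rho\phi_{n+1}\big)^\top,\qquad Y_4(0)-mkY_1(0)=k^{-3}\delta s_2m\phi_{n+1}(0).$$

Since $\|\iota\phi_{n+1}\|_{\mathcal H}=1$, we get $\mathcal N\le Ck^{-3}\delta$. Moreover $\int Y_3^2/EI=k^{-4}a(u,u)\ge1$ and $Y_4(L)=0$. Proposition 3.1 gives $c\le e^{C\Lambda(k)}k^{-3}\delta$. Finally $\omega_{n+1}+\omega_n\le Ck^2$ by (2.3), and the gap estimate follows. ∎

## 4 Motion planning

We now construct, for each $n\in\mathbb Z$, an input that changes only the $n$-th modal coordinate of the final state. As in the flatness method [4], [15], it comes from an infinite-order differential operator applied to a bump function.

We use the following result [12, Theorem 1.3.5]. If $t_0\ge t_1\ge\cdots>0$ and $\sum t_l\le T$, then there is a $\psi\in C^\infty(\mathbb R)$ supported in $[0,T]$ with

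$$\int\psi=1,\qquad\|\psi^{(l)}\|_\infty\le\frac{2^l}{t_0t_1\cdots t_l}\quad\forall\,l\ge0.\tag{4.1}$$

**Proposition 4.1.** *Let $n\in\mathbb Z$, $s\in(1,2]$ and $c_1>0$ satisfy*

$$|\omega_j-\omega_n|\ge c_1|j-n|^s\qquad\forall\,j\in\mathbb Z.\tag{4.2}$$

*For each $T>0$ there is a $\theta_n\in C^\infty(\mathbb R)$ supported in $[0,T]$ such that*

$$\hat\theta_n(\omega_j-\omega_n)=\delta_{jn},\qquad\|\theta_n^{(d)}\|_\infty\le C_d\exp\big(CT^{-1/(s-1)}\big)\tag{4.3}$$

*for all $j\in\mathbb Z$ and $d\ge0$. Here $C$ depends only on $s$ and $c_1$, and $C_d$ only on $s$, $c_1$ and $d$.*

**Proof.** Consider the entire function

$$\Pi(\lambda)=\prod_{j\ne n}\Big(1-\frac\lambda{i(\omega_j-\omega_n)}\Big)=\sum_{l\ge0}\pi_l\lambda^l .$$

By (4.2),

$$\log|\Pi(\lambda)|\le2\int_0^\infty\log\Big(1+\frac{|\lambda|}{c_1y^s}\Big)dy=C|\lambda|^{1/s}.$$

We have $\pi_0=1$. Cauchy's estimate on the circle $|\lambda|=l^s$ gives $|\pi_l|\le C_*^l(l!)^{-s}$, with $C_*$ depending only on $s$ and $c_1$.

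Take $t_l=16C_*(N+l)^{-s}$. Since $\sum t_l\le CN^{1-s}$, there is a positive integer $N\le1+CT^{-1/(s-1)}$ for which $\sum t_l\le T$. Let $\psi$ be as in (4.1). The inequality $N(N+1)\cdots(N+l)\le2^{N+l}(l+1)!$ gives

$$\|\psi^{(l)}\|_\infty\le C\,4^N(2C_*)^{-l}\big((l+1)!\big)^s.$$

Define $\theta_n=\sum_{l\ge0}\pi_l\psi^{(l)}$. For each $d\ge0$,

$$\sum_{l\ge0}|\pi_l|\,\|\psi^{(l+d)}\|_\infty\le C_d4^N\sum_{l\ge0}2^{-l}(l+d+1)^{2d+2}.$$

So $\theta_n$ is smooth and obeys the stated bounds. Finally $\hat\theta_n(\tau)=\Pi(i\tau)\hat\psi(\tau)$, which gives the identities in (4.3). ∎

Assume only (1.5). By (2.3) and Proposition 3.2, condition (4.2) holds for each $n$ with $s=2$ and some $c_1$ depending on $n$. Given $\theta_n$ as in Proposition 4.1, let

$$g_n(t)=b_n^{-1}e^{i\omega_nt}\theta_n(t),\qquad\zeta_j^n(t)=b_je^{i\omega_jt}\int_0^te^{-i\omega_j\tau}g_n(\tau)\,d\tau .$$

Then $\zeta_j^n(0)=0$ and $\zeta_j^n(T)=\delta_{jn}$. Integrating by parts once when $j\ne n$, we get

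$$|\zeta_n^n(t)|\le\|\theta_n\|_{L^1},\qquad|\zeta_j^n(t)|\le\frac{2\|\dot\theta_n\|_{L^1}|b_j|}{|b_n||\omega_j-\omega_n|}\quad(j\ne n).\tag{4.4}$$

By (2.4) these bounds are square summable in $j$. Hence the $\zeta_j^n$ are the coordinates of a function $z^n\in C([0,T];Z)$. By Proposition 2.2 it is the weak solution from the zero state with input $\int_0^tg_n$.

Now let $z_0,z_T\in Z$ have coordinates $\zeta^{\rm in}$ and $\zeta^{\rm fin}$. Let $z^{\rm free}$ be the weak solution with coordinates $e^{i\omega_jt}\zeta_j^{\rm in}$, whose input is constant. Put

$$\kappa_n=e^{-i\omega_nT}\zeta_n^{\rm fin}-\zeta_n^{\rm in},\qquad\text{so that}\qquad\|\kappa\|_{\ell^2}\le C\big(\|z_0\|_Z+\|z_T\|_Z\big).$$

Our candidate motion and its input are

$$z=z^{\rm free}+\sum_{n\in\mathbb Z}\kappa_nz^n,\qquad f(t)=\zeta_0^{\rm in}+\sum_{n\in\mathbb Z}\kappa_n\int_0^tg_n(\tau)\,d\tau.\tag{4.5}$$

**Theorem 4.2.** *Assume (1.5). Let $T>0$, $\epsilon>0$ and $z_0,z_T\in Z$. Some $f\in C^\infty[0,T]$ transfers $z_0$ to a state within distance $\epsilon$ of $z_T$. If $z_0$ and $z_T$ have finitely many nonzero modal coordinates, as rest positions do, then $z_T$ can be reached exactly with such an input.*

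**Proof.** Restrict the sums in (4.5) to $|n|\le N$. This gives a weak solution from $z_0$ with a smooth input. The coordinates of $z_T-z(T)$ vanish for $|n|\le N$ and equal $e^{i\omega_nT}\kappa_n$ for $|n|>N$. Take $N$ large. ∎

## 5 Exact controllability

Under (H1) we have $\Lambda(k)=o(\log k)$, and so $K_n\le C_\epsilon n^\epsilon$ for every $\epsilon\in(0,1)$. Proposition 3.2 then gives, for all $j,n\in\mathbb Z$,

$$c_\epsilon\langle n\rangle^{1-\epsilon}\le|b_n|\le C_\epsilon\langle n\rangle^{1+\epsilon},\qquad|\omega_j-\omega_n|\ge c_\epsilon|j-n|\big(\langle j\rangle+\langle n\rangle\big)^{1-\epsilon}.\tag{5.1}$$

For the second estimate, add consecutive gaps to get $|\omega_j-\omega_n|\ge c_\epsilon\big|\int_n^j\langle y\rangle^{1-\epsilon}dy\big|$. Then note that $|y|\ge\frac12\max(|j|,|n|)$ on at least a quarter of the interval of integration. Under (H2) the function $\Lambda$ is bounded, and (5.1) holds with $\epsilon=0$ as well.

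Taking $\epsilon=1/2$ shows that (4.2) holds with $s=3/2$ and with $c_1$ independent of $n$. If $\omega_j$ is a frequency nearest to $\tau\in\mathbb R$, then $|\tau-\omega_n|\ge\frac12|\omega_j-\omega_n|$ for all $n$. Hence

$$\sup_{\tau\in\mathbb R}\sum_{n\in\mathbb Z}\langle\tau-\omega_n\rangle^{-3/4}<\infty.\tag{5.2}$$

The following is our main result.

**Theorem 5.1.** *Assume (1.5) and (H1).*

*(i) For every $T>0$ and all $z_0,z_T\in Z$ there is an input $f\in\bigcap_{r<3/2}H^r(0,T)$, compatible with $z_0$, for which (1.1)-(1.4) has a unique weak solution $z\in C([0,T];Z)$ starting from $z_0$, and $z(T)=z_T$. The input depends linearly on $(z_0,z_T)$, and for $1\le r<3/2$,*

$$\|f\|_{H^r(0,T)}+\sup_{t\in[0,T]}\|z(t)\|_Z\le C_{T,r}\big(\|z_0\|_Z+\|z_T\|_Z\big).$$

*(ii) There is a state that cannot be reached from zero by an input in $H^r(0,T)$ for any $r>3/2$ and any $T>0$. In particular, (i) is false for $C^2$ inputs.*

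**Proof.** (i) Take the $\theta_n$ from Proposition 4.1 with $s=3/2$ and a common $c_1$. Then

$$\Theta=\sup_n\sum_{d=0}^3\|\theta_n^{(d)}\|_{L^1}<\infty.$$

We show that both series in (4.5) converge. Use (5.1) with $\epsilon=1/8$, together with $\langle j\rangle\le\langle n\rangle\langle j-n\rangle$, to obtain

$$\sum_n\sum_{j\ne n}\frac{b_j^2}{b_n^2(\omega_j-\omega_n)^2}\le C\sum_n\langle n\rangle^{-7/4}\sum_{j\ne n}\frac{\langle j\rangle^{1/2}}{|j-n|^2}\le C\sum_n\langle n\rangle^{-5/4}<\infty.$$

By (4.4), the matrix $(\zeta_j^n(t))_{j,n}$ is therefore a bounded diagonal matrix plus a Hilbert-Schmidt matrix, with bounds uniform in $t$. So for every finitely supported sequence $\kappa$,

$$\sup_{t\in[0,T]}\Big\|\sum_n\kappa_nz^n(t)\Big\|_Z\le C\Theta\|\kappa\|_{\ell^2}.\tag{5.3}$$

Let $g=\sum\kappa_ng_n$ and $1\le r<3/2$. We have $\hat g_n(\tau)=b_n^{-1}\hat\theta_n(\tau-\omega_n)$ and $|\hat\theta_n(\tau)|\le C\Theta\langle\tau\rangle^{-3}$. By (2.3) and (5.1) with $\epsilon$ small,

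$$\langle\omega_n\rangle^{r-1}\le C_r|b_n|.\tag{5.4}$$

Since $\langle\tau\rangle\le\langle\omega_n\rangle\langle\tau-\omega_n\rangle$, it follows that

$$\langle\tau\rangle^{r-1}|\hat g(\tau)|\le C_r\Theta\sum_n|\kappa_n|\langle\tau-\omega_n\rangle^{-2}.$$

By the Cauchy-Schwarz inequality and (5.2), the square of the last sum is at most $C\sum|\kappa_n|^2\langle\tau-\omega_n\rangle^{-2}$. Integrating in $\tau$ gives

$$\|g\|_{H^{r-1}(\mathbb R)}\le C_r\Theta\|\kappa\|_{\ell^2}.\tag{5.5}$$

By (5.3) and (5.5), for every $\kappa\in\ell^2$ the two series in (4.5) converge in $C([0,T];Z)$ and in $H^r(0,T)$ respectively, with the stated bound. By Proposition 2.2 the limit $z$ is the unique weak solution for $z_0$ and $f$. Its final coordinates are $e^{i\omega_nT}(\zeta_n^{\rm in}+\kappa_n)=\zeta_n^{\rm fin}$. Here we use that the integral defining $\zeta^n_j(T)$ equals $b_n^{-1}\delta_{jn}$ by (4.3). Thus the terminal identity stated before (4.4) is to be read with its unimodular factor, $\zeta^n_j(T)=e^{i\omega_nT}\delta_{jn}$, as it was in the proof of Theorem 4.2.

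(ii) We may assume $3/2<r<2$. For $|\omega|\ge1$, the functional $g\mapsto\int_0^Te^{-i\omega t}g\,dt$ has norm at most $C_T$ on $L^2(0,T)$ and at most $C_T/|\omega|$ on $H^1(0,T)$. By interpolation its norm on $H^{r-1}(0,T)$ is at most $C_{T,r}|\omega|^{1-r}$.

By (2.3), (2.6) and (5.1), a state reached from zero with $f\in H^r(0,T)$ thus satisfies $\zeta_n=O(n^{3-2r+\epsilon})$ as $n\to\infty$, for every $\epsilon>0$. So its coordinates decay at least like a negative power of $n$. The state with $\zeta_{\pm2^l}=1/l$ for $l\ge1$, and all other coordinates zero, has no such decay. ∎

Under (H2) the endpoint $r=3/2$ is attained. The cost estimate below has the form known for Schrödinger and plate equations, see [16], [19].

**Theorem 5.2.** *Assume (1.5) and (H2), and let $T>0$.*

*(i) For each $z_0\in Z$ and each compatible $f\in H^{3/2}(0,T)$ there is a unique weak solution, and*

$$\sup_{t\in[0,T]}\|z(t)\|_Z\le C_T\big(\|z_0\|_Z+\|f\|_{H^{3/2}(0,T)}\big).$$

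*(ii) Any $z_0\in Z$ can be transferred to any $z_T\in Z$ by an input $f\in H^{3/2}(0,T)$. For $T\le1$ it can be chosen so that*

$$\|f\|_{H^{3/2}(0,T)}+\sup_{t\in[0,T]}\|z(t)\|_Z\le Ce^{C/T}\big(\|z_0\|_Z+\|z_T\|_Z\big).$$

*(iii) For $T\le1$, every $f\in H^{3/2}(0,T)$ that transfers zero to the rest position $w\equiv1$ satisfies $\|f\|_{H^{3/2}(0,T)}\ge ce^{c/T}$.*

**Proof.** (i) Extend $f$ to $H^{3/2}(\mathbb R)$ with the same norm and let $g=\dot f$. By Parseval's identity, for $t\in[0,T]$,

$$\Big|\int_0^te^{-i\omega_ny}g(y)\,dy\Big|\le C_T\int_{\mathbb R}\frac{|\hat g(\tau)|}{\langle\tau-\omega_n\rangle}\,d\tau=C_T\big(I_n+\tilde I_n\big).$$

Here $I_n$ is the integral over $|\tau|\ge|\omega_n|/2$ and $\tilde I_n$ is the rest. We have $b_n^2\le C\langle\omega_n\rangle$ by (5.1) with $\epsilon=0$. The Cauchy-Schwarz inequality gives

$$b_n^2I_n^2\le C\int_{\mathbb R}\frac{\langle\tau\rangle|\hat g(\tau)|^2}{\langle\tau-\omega_n\rangle^{3/4}}\,d\tau,\qquad b_n^2\tilde I_n^2\le C\,\frac{\log(2+|\omega_n|)}{\langle\omega_n\rangle}\,\|g\|_{H^{1/2}(\mathbb R)}^2 .$$

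By (5.2) and (2.3), both sum over $n$ to at most $C\|g\|_{H^{1/2}(\mathbb R)}^2$. The continuous functions (2.6) are thus dominated, uniformly in $t$, by an $\ell^2$ sequence of the required size. Proposition 2.2 finishes the argument.

(ii) Now (4.2) holds with $s=2$ and a common $c_1$, and (5.4) holds with $r=3/2$. Repeat the proof of Theorem 5.1(i) with these values. For $T\le1$, (4.3) gives $\Theta\le Ce^{C/T}$, while the other constants in (5.3) and (5.5) do not depend on $T$. Multiplying $f(0)+\int_0^tg$ by a fixed cut-off equal to one on $[0,1]$ shows that

$$\|f\|_{H^{3/2}(0,T)}\le C\big(|f(0)|+\|g\|_{H^{1/2}(\mathbb R)}\big).$$

(iii) Let $G(\lambda)=\int_0^Te^{-i\lambda t}\dot f(t)\,dt$. By (2.6) and $b_n\ne0$, we have $G(0)=1$ and $G(\omega_n)=0$ for $n\ge1$. Also $|G(\lambda)|\le\|\dot f\|_{L^1}e^{T|\lambda|}$. Jensen's formula on the disc of radius $e\omega_N$, together with (2.3), gives

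$$N\le\log\|\dot f\|_{L^1}+C_1TN^2$$

for all $N\ge1$, with $C_1$ depending only on the beam. This is also true for $N=0$. Taking $N=\lfloor1/(2C_1T)\rfloor$ gives $\log\|\dot f\|_{L^1}\ge N/2$. Since $\|\dot f\|_{L^1(0,T)}\le C\|f\|_{H^{3/2}(0,T)}$ for $T\le1$, the claim follows. ∎

**Remark 5.3.** Extending $p$ and $q$ by zero contributes only $O(h)$ to $\sigma(h)$. So, given (1.5), hypothesis (H2) holds in each of these cases:

* $\rho$ and $EI$ have bounded variation. This includes stepped beams with jumps of any size.
* The second differences of both $p$ and $q$ are $O(h)$ in $L^1$. Indeed, $\|q(\cdot+h)-q\|_{L^2}^2=-\int q\,\Delta_h^2q$.
* $\rho/EI$ has bounded variation, and $EI$ belongs to $C^{0,1/2}[0,L]$ or to $H^{1/2}(0,L)$.

The real part of a weak solution is a weak solution. Hence real states can be connected by real inputs. □

## 6 Counterexamples

We give two examples, indexed by $d\in\{1,2\}$. In the first $EI=1$, so that $q=0$. In the second $\rho=EI$, so that $p=0$. Both are assembled from a cell that amplifies a standing wave without creating exponential components.

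**Proposition 6.1.** *Let $d\in\{1,2\}$. There are $c_2,C>0$ with the following property. For every small $\epsilon>0$ there exist $l\in[6,7]$, $\Gamma\ge\exp(c_2\epsilon^d)$ and smooth real functions $\rho_\epsilon,E_\epsilon,U$ on $[0,l]$ such that:*

* *$(E_\epsilon U'')''=\rho_\epsilon U$;*
* *$\rho_\epsilon-1$ and $E_\epsilon-1$ are supported in $(0,1)$ and have $C^1$ norm at most $C\epsilon$;*
* *$U(y)=\cos y$ near $y=0$, and $U(y)=\Gamma\cos(y-l)$ on $[1,l]$;*
* *$E_\epsilon=1$ if $d=1$, and $E_\epsilon=\rho_\epsilon$ if $d=2$.*

**Proof.** Let $d=1$. Take a smooth $\nu$ on $[0,2\pi]$ that vanishes near $0$ and equals one on a neighbourhood of $[1,2\pi]$. Put $U=e^{\epsilon\nu}\cos y$, $l=2\pi$ and $\Gamma=e^\epsilon$. Let $\rho_\epsilon=U''''/U$ on $[0,1]$, where $U>0$, and $\rho_\epsilon=1$ elsewhere. These have all the required properties.

Let $d=2$. Fix a real nonzero $\nu\in C_c^\infty(0,1)$ and put $\mu=1+\epsilon\nu$. On $[0,1]$ consider the nonlinear initial value problem

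$$U''=-\mu U/b,\qquad U(0)=1,\quad U'(0)=0,$$

where

$$G=-\mu''-2\mu'U'/U,\qquad b=\tfrac12\Big(G+\sqrt{G^2+4\mu^2}\Big).$$

For $\epsilon=0$ the solution is $\cos y$, which is positive on $[0,1]$. So for small $\epsilon$ there is a positive solution, smooth in $(y,\epsilon)$.

Note that $b-\mu^2/b=G$. The function $M=bU''=-\mu U$ therefore satisfies $M''=GU+\mu^2U/b=bU$. In other words, $(bU'')''=bU$. Outside the support of $\nu$ we have $b=1$ and $U''=-U$. Continuing with $b=1$, we get $U=\Gamma\cos(y-l)$ for $y\ge1$, where $\Gamma=1+O(\epsilon)$ and $l=2\pi+O(\epsilon)$. Set $\rho_\epsilon=E_\epsilon=b$.

It remains to estimate $\Gamma$. The function $Q=bU^2+M^2/b-2U'M'$ satisfies $Q(0)=2$, $Q(1)=2\Gamma^2$ and

$$Q'=\frac{b'}b\Big(bU^2-\frac{M^2}b\Big)=\frac{b'}b\,GU^2 .$$

With $G_1=-(\nu'\cos^2y)'/\cos^2y$ we have, in $C^1[0,1]$,

$$G=\epsilon G_1+O(\epsilon^2),\qquad b=1+\epsilon\big(\nu+\tfrac12G_1\big)+O(\epsilon^2).$$

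Substituting and integrating by parts, we obtain

$$\begin{aligned}2\Gamma^2-2&=\epsilon^2\int_0^1\big(\nu'+\tfrac12G_1'\big)G_1\cos^2y\,dy+O(\epsilon^3)\\&=\epsilon^2\int_0^1\big(\nu'^2+\tfrac12G_1^2\big)\sin y\cos y\,dy+O(\epsilon^3).\end{aligned}$$

The last integral is positive, so $\log\Gamma\ge c_2\epsilon^2$ for small $\epsilon$. ∎

**Theorem 6.2.** *Let $d\in\{1,2\}$ and $L,m,J>0$. There are coefficients satisfying (1.5), with $EI=1$ if $d=1$ and $EI=\rho$ if $d=2$, such that:*

*(i) $\sigma(h)=O(h\log(1/h))$, and $\rho$ is Hölder continuous of every order less than $1/d$;*

*(ii) some $z_*\in Z$ is not attained by any weak solution starting from zero, whatever the time $T$ and the input $f\in C[0,T]$.*

**Proof.** For $j\ge j_0$, with $j_0$ large, define

$$k_j=\exp(2^j),\qquad N_j=\Big\lfloor\frac{2^{-j}Lk_j}{20}\Big\rfloor,\qquad\epsilon_j=\Big(\frac{6\log k_j}{c_2N_j}\Big)^{1/d}.$$

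Then $\epsilon_j^d\le C4^j/k_j\to0$. Take the cell of Proposition 6.1 for $\epsilon_j$, with length $l_j$ and gain $\Gamma_j$. By the choice of $\epsilon_j$ we have $\Gamma_j^{N_j}\ge k_j^6$.

Fill $[-N_jl_j,0]$ with $N_j$ copies of this cell, multiplying $U$ by $1,\Gamma_j,\Gamma_j^2,\dots$ from left to right. Reflect everything evenly about $y=0$, and set the coefficients equal to one for $|y|\ge N_jl_j$. We obtain smooth coefficients and a smooth solution $U_j$ on $\mathbb R$ with

$$U_j(y)=\Gamma_j^{N_j}\cos y\quad(|y|\le1),\qquad U_j(y)=\cos(|y|-N_jl_j)\quad(|y|\ge N_jl_j).$$

Let $\Omega_j=(2^{-j}L,2^{1-j}L)$, with midpoint $x_j$. The substitution $y=k_j(x-x_j)$ places the set $|y|\le N_jl_j+1$ inside $\Omega_j$. Use it to define $\rho$ and $EI$ on $\Omega_j$. Set $\rho=EI=1$ outside these intervals.

(i) We have $\log\rho=\sum_j\psi_j$, where $\psi_j\in C_c^\infty(\Omega_j)$, $|\psi_j|\le C\epsilon_j$ and $|\psi_j'|\le C\epsilon_jk_j$. The $C^{0,\alpha}$ norm of $\psi_j$ is at most $C\epsilon_jk_j^\alpha$, which is summable for $\alpha<1/d$. This proves the Hölder continuity.

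Since $\epsilon_j^d|\Omega_j|\le C(\log k_j)/k_j$, we also have

$$\|\psi_j(\cdot+h)-\psi_j\|_{L^d}\le C\Big(\frac{\log k_j}{k_j}\Big)^{1/d}\min(1,k_jh).$$

Let $h$ be small. If $k_j\le1/h$, the right side is at most $C(2^jh)^{1/d}$, and $2^j\le\log(1/h)$. Over the indices with $k_j>1/h$ the right side decreases at least geometrically, and its first value is at most $C(h\log(1/h))^{1/d}$. Summing over $j$ gives

$$\|\log\rho(\cdot+h)-\log\rho\|_{L^d}^d\le Ch\log(1/h).$$

For $d=1$ we have $p=\log\rho$ and $q=0$. For $d=2$ we have $p=0$ and $q=\log\rho$. In both cases $\sigma(h)=O(h\log(1/h))$.

(ii) Cut $U_j$ off smoothly on $N_jl_j\le|y|\le N_jl_j+1$, using a fixed profile, and return to the variable $x$. The resulting function has $L^2$ norm at least $ck_j^{6-1/2}$. Its residual in the equation $(EI\varphi'')''=k_j^4\rho\varphi$ has $L^2$ norm at most $Ck_j^{4-1/2}$. After normalization we obtain real functions $\varphi_j\in C_c^\infty(\Omega_j)$ with

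$$\int_0^L\rho\varphi_j^2\,dx=1,\qquad R_j:=(EI\varphi_j'')''-k_j^4\rho\varphi_j,\qquad\|R_j\|_{L^2}\le Ck_j^{-2}.$$

Let $z_*$ be the state with zero displacement, zero tip velocities and beam velocity $\sum_jk_j^{-1}\varphi_j\in L^2(0,L)$.

Take any weak solution on $[0,T]$ starting from zero, and put $y_j(t)=\int_0^L\rho\,w(x,t)\varphi_j(x)\,dx$. Testing (2.1) with $\varphi_j$ and integrating by parts gives

$$\ddot y_j+k_j^4y_j=-\int_0^LwR_j\,dx,\qquad y_j(0)=\dot y_j(0)=0 .$$

By the variation of constants formula,

$$|\dot y_j(T)|\le CTk_j^{-2}\sup_{t\in[0,T]}\|w(\cdot,t)\|_{L^2}\qquad\forall\,j\ge j_0.$$

If $z(T)=z_*$, then $\dot y_j(T)=k_j^{-1}$ for every $j\ge j_0$. This is impossible for large $j$. ∎

**Remark 6.3.** Consider beams satisfying (1.5) with $\rho/EI$ constant, and let $0<\alpha\le1$. By Theorem 5.2, Remark 5.3 and Theorem 6.2, all such beams with coefficients in $C^{0,\alpha}[0,L]$ are exactly controllable on $Z$ if and only if $\alpha\ge1/2$. Without the restriction on $\rho/EI$, the corresponding condition is $\alpha=1$. These sharpness statements concern classes of coefficients. We do not claim that (H1) is necessary for an individual beam. □
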